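# Rounding the Simplex Embedding: Steiner Partitions, Multiway Cuts and the Bidirected Cut Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakrabarty, Devanur and Vazirani showed that the bidirected cut relaxation for the Steiner tree problem is dual to the problem of embedding the graph in a simplex. We ask what is lost when such an embedding is rounded to the corners of the simplex, as is done for multiway cut. Corner embeddings correspond to Steiner partitions, and the bidirected cut relaxation stands to the undirected Steiner partition relaxation as the Călinescu–Karloff–Rabani relaxation stands to multiway cut.

We round every embedding, deterministically and in polynomial time, to a weighted family of Steiner partitions. The rounding loses no value and stretches no distance by more than 3/2. Hence the two relaxations are within a factor 3/2 on every graph, and the Steiner strength of a graph can be approximated within 3/2. The best earlier factor known to us is 2. The stretch cannot be made smaller than 6/5.

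We also show that the Steiner partition relaxation has integrality gap at most 38/21 < 1.81 on general graphs. This is below the best published bound, 1.898, for the stronger bidirected cut relaxation.

## 1 Introduction

The Steiner tree problem and the multiway cut problem each have a linear program that places the vertices of a graph in a simplex. For multiway cut it is the relaxation of Călinescu, Karloff and Rabani [CKR00], whose solutions are rounded to the corners. For Steiner trees it is the *simplex-embedding LP* of Chakrabarty, Devanur and Vazirani [CDV11], a dual of the bidirected cut relaxation, whose solutions serve as lower bounds. The authors of [CDV11] noticed the resemblance and wondered whether a duality explains it. They also noted an obstacle: their terminals cannot be kept at the corners.

In this paper we ask what a simplex embedding rounds to, and how much of its lower bound survives. It rounds to *Steiner partitions*, that is, partitions of the vertices with a terminal in every part. Once a pendant edge is attached to each terminal, the constraints of the simplex-embedding dual become a statement about the relaxation of [CKR00]. The Steiner partition inequalities become the same statement about integral multiway cuts (Theorem 3.1).

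Our first main result is that at least two thirds of the lower bound survives (Theorem 4.1). The idea is to uncross the coordinates of the embedding until they can be swept by a common clock, under which terminals merge as in Kruskal's algorithm. Threshold rounding then works although the terminals are not at the corners. As a consequence, the Steiner strength of a graph, which is NP-hard to compute, has a 3/2-approximation. Also, the multicast coding capacity of an undirected network is at least 2/3 of its strength. Some loss is necessary: the ratio between the two relaxations can approach 6/5 (Theorem A.1).

Our second main result compares Steiner partitions directly with trees. We prove that the Steiner partition relaxation has integrality gap at most 38/21 (Theorem 6.1). So directing the edges is not needed to get below 2. Equivalently, a graph of Steiner strength $\eta$ has a fractional packing of Steiner trees of value $21\eta/38$. The proof has two parts. The first grows partitions in which the boundary between two touching clusters slides sideways while their outer boundary advances. The second rounds a half-integral LP over triples of terminals by 3-colouring.

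We do not determine either constant exactly. The worst ratio between the two relaxations lies in $[6/5,3/2]$, and the integrality gap of the partition relaxation lies in $[6/5,38/21]$.

### 1.1 Related Work

Steiner partition inequalities were introduced by Chopra and Rao [CR94]. They are implied by the bidirected cut relaxation [Goe94], and separating them is NP-hard [GMS92]. They include the undirected cut constraints, so their integrality gap is at most 2 [GB93]. Li, Li and Lau [LLL09] compare tree packing, coding capacity and strength, and show that all three are within a factor 2. We know of no published improvement on 2 for either comparison with strength. The partition relaxations of [KPT11, CKP13] are different and stronger, since their variables are full components.

Byrka, Grandoni and Traub [BGT24] first bounded the gap of the bidirected cut relaxation away from 2. Paschmanns and Traub [PT26] improved the bound to 1.898, and to 12/7 when a terminal spanning tree is optimal. Both papers grow directed moats past the time at which they touch. We borrow this idea in Section 5, where we reach the same constant 12/7 with undirected partitions and with a hypothesis only on pairs and triples. Vicari [Vic20] used simplex embeddings to prove a lower bound of 6/5 on the gap, and remarked on a connection between his three-terminal instances and multiway cut.

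The thresholds in Section 4, and the use of an order together with its reverse, come from [CKR00]. Our lower bound is built from the triangle of Angelidakis, Makarychev and Manurangsi [AMM17]. The use of triples goes back to Zelikovsky [Zel93] and Berman and Ramaiyer [BR94], whose algorithms recover half of the saving that triples offer. We recover two thirds of the fractional saving. The half-integrality behind this is a form of that of fractional matroid matchings [Van92, GP13], and we prove it by uncrossing partitions in the style of [CKP13].

## 2 Preliminaries

Let $G=(V,E)$ be a connected graph with costs $c\ge 0$ and terminals $R=[k]\subseteq V$, where $k\ge2$. We write $\mathrm{dist}$ for shortest-path distance. The cost of an optimal Steiner tree is $OPT$, and the cost of a minimum spanning tree on $R$ under $\mathrm{dist}$ is $MST$.

### 2.1 The simplex-embedding LP

An *embedding* assigns to each $v\in V$ a vector $z_v\in\mathbb R^k_+$, with all coordinate sums equal to the same number $\lambda$. Put
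$$d_z(u,v)=\tfrac12\|z_u-z_v\|_1,\qquad \gamma(z)=\sum_{i\in R}z_i(i)-\lambda .$$
We call $\gamma(z)$ the *value* of $z$. Let $BCR$ be the optimum of the bidirected cut relaxation. It is proved in [CDV11] that
$$BCR=\max\{\gamma(z):\ d_z(e)\le c(e)\ \ \forall e\in E\}.$$
Dualizing the edge constraints gives $BCR=\min\{c\cdot x: x\in Q\}$, where
$$Q=\Big\{x\in\mathbb R^E_+:\ \sum_e x_e\,d_z(e)\ge\gamma(z)\text{ for every embedding }z\Big\}.$$
This holds for every $c\ge0$. So $Q$ is the set of capacities that can be split between the two directions of each edge so as to satisfy the bidirected cut constraints.

### 2.2 The Steiner partition relaxation

For a Steiner partition $P$, let $\delta(P)$ be the set of edges between different parts. The relaxation and its dual are
$$SP=\min\{c\cdot x:\ x(\delta(P))\ge |P|-1\ \ \forall P;\ \ x\ge0\},\tag{SP}$$
$$SP=\max\Big\{\sum_P (|P|-1)y_P:\ \sum_{P:\,e\in\delta(P)}y_P\le c(e)\ \ \forall e;\ \ y\ge0\Big\}.\tag{SP-Dual}$$
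We call the dual objective the *value* of $y$, and the left side of the constraint for $e$ the *load* on $e$. Partitions with two parts give the undirected cut relaxation, so by [GB93],
$$MST\le 2\,SP.\tag{1}$$

**Organization:** Section 3 sets out the duality with multiway cut, and Section 4 gives the rounding algorithm. Sections 5 and 6 bound the integrality gap of (SP). The lower bound is in Appendix A.

## 3 A Duality with Multiway Cut and its Consequences

Given $x\in\mathbb R^E_+$, form a multiway cut instance $G_x$ as follows. Give each edge $e$ the weight $x_e$. Attach to each $i\in R$ a new vertex $i'$ by an edge of weight 1, and make $1',\dots,k'$ the terminals.

The relaxation of [CKR00] places $i'$ at the corner $e_i$ of the unit simplex, places the other vertices anywhere in it, and minimizes the weighted sum of the distances $d_z$. Multiway cuts are the placements that use only corners. Cutting all but one of the new edges gives a multiway cut of weight $k-1$.

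**Theorem 3.1** *The relaxation of $G_x$ has optimum $k-1$ if and only if $x\in Q$. The minimum multiway cut of $G_x$ has weight $k-1$ if and only if $x$ is feasible for* (SP).

**Proof:** The edge $(i,i')$ has length $1-z_i(i)$. So a placement $z$ costs
$$\sum_e x_ed_z(e)+\sum_i\big(1-z_i(i)\big)=(k-1)+\Big(\sum_e x_ed_z(e)-\gamma(z)\Big).$$
The constraints defining $Q$ are homogeneous in $z$, so the first claim follows.

For the second, we show that the constraints of $Q$ given by corner placements are equivalent to those of (SP). Given a Steiner partition $P$, choose a terminal $i$ in each part and send that part to $e_i$. This placement gives the inequality for $P$.

Conversely, let $z$ use only corners, and let $I=\{i:z_i=e_i\}$, so that $\gamma(z)=|I|-1$. If $I$ is empty, the constraint is trivial. Otherwise take the preimages of the corners $e_i$ with $i\in I$, and add all remaining vertices to one of them. This is a Steiner partition with $|I|$ parts, and it cuts only edges that $z$ cuts. □

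In particular $SP\le BCR$. For capacities $x$, define
$$\eta(x)=\min_{|P|\ge2}\frac{x(\delta(P))}{|P|-1},\qquad \chi(x)=\min_{\gamma(z)>0}\frac{\sum_e x_ed_z(e)}{\gamma(z)} .$$
The first quantity is the *Steiner strength*. The second is the largest $\chi$ with $x\in\chi Q$, which is the multicast coding capacity of the undirected network [AC04, LLL09]. By the proof above, $\chi(x)\le\eta(x)$.

**Remark:** An approximation algorithm for multiway cut does not by itself compare $\chi$ with $\eta$, because a constant-factor loss on the pendant edges can swamp $\gamma(z)$. We need a rounding that loses nothing there. The rounding of Kleinberg and Tardos [KT02] has this property, but its stretch is 2.

## 4 The ROUND algorithm

**Theorem 4.1** *Given an embedding $z$, one can compute in deterministic polynomial time nonnegative weights $y$ on Steiner partitions, of value at least $\gamma(z)$, such that every two vertices $u,v$ are separated with total weight at most $\frac32 d_z(u,v)$.*

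The algorithm works with weighted families of subsets of $V$. Equal sets are identified and their weights added. The *layers* of a function $F:V\to[0,\lambda]$ are the sets $\{v:F(v)>s\}$ for $s\in[0,\lambda)$, each weighted by the measure of the $s$ that produce it.

---
**Algorithm 1** ROUND

1. Let $\mathcal F$ consist of the layers of all $k$ coordinates of $z$.
2. For $i=1,\dots,k$: let $F(v)$ be the weight of the sets of $\mathcal F$ that contain both $i$ and $v$. Replace the sets containing $i$ by the layers of $F$.
3. For each $U\in\mathcal F$ that contains a terminal, let $m_U$ be its weight and let $a_U$ be the weight of the sets strictly containing it. Call $U$ *active* during $[\lambda-a_U-m_U,\ \lambda-a_U)$.
4. Fix a linear order on $\mathcal F$. For each $t\in[0,\lambda)$, and for both this order and its reverse, assign each vertex to the first active set that contains it. Vertices in no active set join the part of terminal 1. Give the resulting partition the weight $dt/2$.
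---

**Lemma 4.2** *After Step 2:*

1. *the sets containing any given vertex have total weight $\lambda$;*
2. *the sets containing $u$ but not $v$ have total weight at most $d_z(u,v)$;*
3. *the sets containing a terminal have total weight at least $\gamma(z)+\lambda$;*
4. *the sets containing any given terminal form a chain.*

**Proof:** After Step 1, property 1 holds, and the sets containing exactly one of $u,v$ have weight $2d_z(u,v)$. Property 3 holds because the layers of coordinate $i$ that contain $i$ have weight $z_i(i)$.

Consider iteration $i$. The weight covering each vertex is unchanged. The new sets separate $u$ from $v$ with weight $|F(u)-F(v)|$, which is no more than the removed sets did. Since $F(i)=\lambda$, all the new sets contain $i$, and they have the same total weight as the removed sets. So properties 1 and 3 persist, and the weight separating $u$ from $v$ stays at most $2d_z(u,v)$. By property 1, exactly half of that weight is on sets containing $u$. This gives property 2.

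Iteration $i$ makes the sets containing $i$ a chain. It remains to check that it preserves the chain of an earlier terminal $j$. The members of that chain that contain $i$ form an upper segment of weight $F(j)$. If this segment is empty, the chain does not change. Otherwise let $W$ be its smallest member. Then $F\ge F(j)$ on $W$, so every new layer that contains $j$ contains $W$. Hence it contains all the surviving members of the old chain. The new layers are nested, so the sets containing $j$ still form a chain. □

**Proof of Theorem 4.1:** If $U$ contains terminal $i$, then every set containing $U$ belongs to the chain of $i$. So the activity intervals of this chain partition $[0,\lambda)$, in order of inclusion. This has two consequences.

* At every time, each terminal lies in exactly one active set.
* A vertex that lies in an active set at some time does so at all later times.

By the first, Step 4 produces Steiner partitions with one part for each active set. Their value is the weight of the sets containing a terminal, minus $\lambda$. By Lemma 4.2, this is at least $\gamma(z)$.

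Now fix $u$ and $v$. By the second consequence, we may name them so that $u$ lies in an active set whenever $v$ does. Let $\alpha(t)$ be the number of active sets containing $u$ but not $v$, and let $\beta(t)$ be the number containing $v$ but not $u$. An order can separate $u$ from $v$ only if the first active set meeting $\{u,v\}$ contains just one of them.

If at least two active sets meet $\{u,v\}$, then the two orders have different first sets. So at most $\alpha+\beta$ of the orders separate the pair. If exactly one active set meets $\{u,v\}$, then it contains $u$. So at most $2\alpha$ of the orders separate the pair. Therefore the separating weight is at most
$$\int_0^\lambda\Big(\alpha(t)+\tfrac12\beta(t)\Big)\,dt\le\tfrac32\,d_z(u,v),$$
by Lemma 4.2.

The family always has $O(k|V|)$ sets, and its weights are obtained by additions and subtractions. So there are polynomially many distinct partitions, and all can be computed in polynomial time. □

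**Corollary 4.3** *On every instance, $SP\le BCR\le\frac32SP$. For all capacities $x$, one can find in polynomial time a Steiner partition $P$ with $|P|\ge2$ and*
$$\eta(x)\le\frac{x(\delta(P))}{|P|-1}\le\tfrac32\chi(x)\le\tfrac32\eta(x).$$

**Proof:** If $z$ is an optimal embedding, then $\frac23y$ is feasible for (SP-Dual). For the second claim, solve an LP to find $z$ with $\gamma(z)=1$ and $\sum_e x_ed_z(e)=\chi(x)$, and round it. Then
$$\sum_Py_P\,x(\delta(P))\le\tfrac32\chi(x)\qquad\text{and}\qquad\sum_Py_P(|P|-1)\ge1 .$$
The best nontrivial partition in the support of $y$ has the required ratio. □

## 5 The GROW algorithm

We now construct solutions of (SP-Dual) directly. Both $SP$ and $OPT$ are continuous in $c$, so in this section and the next we assume $c>0$.

For a set $K$ of two or three terminals, let
$$c(K)=\min_{v\in V}\sum_{a\in K}\mathrm{dist}(a,v).$$
This is the cost of connecting $K$.

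**Definition 1** A *hierarchy* is a rooted binary tree with leaf set $R$, with a level $\ell(S)\ge0$ at each internal node $S$. Levels do not decrease towards the root. We identify a node with the set of terminals below it. The *value* of the hierarchy is $\sum_S\ell(S)$.

A set $K\subseteq R$ branches at $|K|-1$ nodes, namely those for which both children meet $K$. Let $\ell(K)$ be the sum of the levels of these nodes. (For an internal node $S$, the symbol $\ell(S)$ always means its own level.) The hierarchy is *admissible* if $\ell(K)\le c(K)$ for all pairs and triples $K$.

**Theorem 5.1** *If there is an admissible hierarchy of value $H$, then $SP\ge\frac7{12}H$.*

We first describe the idea. Balls grow around the clusters of the hierarchy. When the balls of sibling clusters $A$ and $B$ touch, we let them share a boundary instead of merging them. An edge crossing this boundary is charged only once. The shared boundary moves with the difference of the distances to $A$ and $B$, and the outer boundary moves with their sum. Together the two boundaries fit within the cost of an edge, because
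$$\tfrac12|\alpha+\beta|+\tfrac12|\alpha-\beta|=\max(|\alpha|,|\beta|).\tag{2}$$
The condition on triples keeps different shared boundaries apart.

Regard each edge $e$ as a segment of length $c(e)$, and extend $\mathrm{dist}$ to all points of these segments. The distance from a vertex is concave along each segment. So $\sum_{a\in K}\mathrm{dist}(a,v)\ge c(K)$ for every point $v$. Let $D_S(v)$ be the distance from $v$ to the nearest terminal of $S$.

**Definition 2** For an internal node $S$ with children $A$ and $B$, put $w_S=\ell(S)/12$ and
$$n_S=\min(D_A,D_B),\qquad f_S=\max(D_A,D_B),$$
$$\varphi_S=\frac{n_S+f_S}{2}-w_S,\qquad \psi_S=\frac{3n_S-f_S}{4}+3w_S .$$
The *zone* of $S$ is the open set
$$Z_S=\{v:3f_S(v)-n_S(v)<16w_S\}=\{v:\varphi_S(v)<\psi_S(v)\}.$$
The *arrival time* of a point $v$ is
$$h(v)=\min\Big\{D_R(v),\ \inf_{X,\ m\in Z_X}\big(\varphi_X(m)+\mathrm{dist}(m,v)\big)\Big\}.$$

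The functions $\varphi_S$ and $h$ are 1-Lipschitz. Admissibility gives $n_S+f_S\ge12w_S$ everywhere. On $Z_S$ we have $n_S\le f_S<8w_S$.

---
**Algorithm 2** GROW

Order the two children of each node. For every $t\in(0,7w_R)$ and $\sigma\in\{+1,-1\}$, form the following partition and give it the weight $dt/2$.

1. Each point $v$ with $h(v)<t$ descends from the root. At an internal node $S$ with $7w_S>t$ and children $A,B$, it goes to $A$ if $D_A(v)-D_B(v)\le\sigma(7w_S-t)$, and to $B$ otherwise. It stops at a leaf, or at the first node with $7w_S\le t$.
2. Points that stop at the same node form a part. Points with $h(v)\ge t$ join the part of terminal 1.
---

**Claim 5.2** *For distinct internal nodes $X,S$ and any points $m,v$,*
$$n_X(m)+f_X(m)+\mathrm{dist}(m,v)+f_S(v)\ge12w_X+12w_S .$$

**Proof:** Let $x_1,x_2$ be the terminals nearest to $m$ in the two children of $X$. Choose a child of $S$ as follows.

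* If $X\subset S$, take the child that does not contain $X$.
* If $X$ and $S$ are disjoint, take either child.
* If $S\subset X$, let $x_1$ be in the child of $X$ that contains $S$, and take a child of $S$ that does not contain $x_1$.

Let $b$ be the terminal nearest to $v$ in the chosen child. In each case, $\{x_1,x_2,b\}$ branches at $X$ and at another node, which contains $S$. Apply admissibility at the point $m$, using $\mathrm{dist}(b,m)\le f_S(v)+\mathrm{dist}(m,v)$. □

**Lemma 5.3** *(i) If $D_S(v)=D_R(v)$, then $h(v)\ge\min(\varphi_S(v),\psi_S(v))$. (ii) On $Z_S$ we have $h=\varphi_S$. (iii) The zones are pairwise disjoint.*

**Proof:** (i) Write $n,f,w$ for $n_S(v),f_S(v),w_S$. We bound each term in the definition of $h$. First, $D_R(v)=n\ge\psi_S(v)$, because $n+f\ge12w$. The terms with $X=S$ are at least $\varphi_S(v)$, because $\varphi_S$ is 1-Lipschitz.

Now let $X\ne S$ and $m\in Z_X$. Write $n',f',w'$ for $n_X(m),f_X(m),w_X$, and let $D=\mathrm{dist}(m,v)$. We have $n=D_R(v)\le n'+D$. Together with Claim 5.2, this gives
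$$4\psi_S(v)=3n-f+12w\le 4n'+f'+4D-12w' .$$
Since $4(\varphi_X(m)+D)=2n'+2f'+4D-4w'$, we obtain
$$4\big(\varphi_X(m)+D-\psi_S(v)\big)\ge f'-2n'+8w'\ge 8w'-n'>0 .$$

(ii) Let $v\in Z_S$, and let $b$ be a terminal outside $S$. Consider the triple formed by $b$ and the terminals nearest to $v$ in the two children of $S$. It gives
$$n_S(v)+f_S(v)+\mathrm{dist}(b,v)\ge24w_S .$$
So $\mathrm{dist}(b,v)>8w_S>n_S(v)$, and hence $D_S(v)=D_R(v)$. By (i), $h(v)\ge\varphi_S(v)$. Taking $m=v$ in the definition of $h$ gives equality.

(iii) Suppose $v\in Z_X\cap Z_S$, where $X\neq S$ and $w_X\le w_S$. With $m=v$, the left side of Claim 5.2 is less than $16w_X+8w_S\le12w_X+12w_S$. This is a contradiction. □

Say that a node $S$ on the descent of $v$ is *close* if $7w_S>t$ and $f_S(v)-n_S(v)\le7w_S-t$. At a node that is not close, a descending point goes to the nearer child.

**Lemma 5.4** *If $h(v)<t$, then the descent of $v$ has at most one close node, and $v$ lies in the zone of that node.*

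**Proof:** Let $S$ be the first close node. All earlier moves went to the nearer child, so $D_S(v)=D_R(v)$. If $v\notin Z_S$, then Lemma 5.3(i) gives, at $v$,
$$h\ge\psi_S=\frac{3f_S-n_S}{4}+3w_S-(f_S-n_S)\ge7w_S-(f_S-n_S)\ge t .$$
This is a contradiction. Hence $v\in Z_S$, and $\varphi_S(v)=h(v)<t$.

Suppose $X$ is the next close node. Name the children of $S$ so that $X\subseteq B$. The moves from $B$ to $X$ went to the nearer child. So, at $v$, we have $n_X=D_B$ and $f_X\le D_B+7w_X-t$. Admissibility now gives
$$\begin{aligned}12w_S+12w_X&\le D_A+n_X+f_X\\&\le (D_A+D_B)+D_B+7w_X-t\\&<(2t+2w_S)+8w_S+7w_X-t\\&<10w_S+14w_X ,\end{aligned}$$
where the last step uses $t<7w_X$. This contradicts $w_X\le w_S$. □

**Proof of Theorem 5.1:** A terminal $a$ has $h(a)\le0<t$. At each node $S$ on its descent, its distance to the child not containing it is at least $12w_S$. So it descends towards its own leaf. GROW therefore produces Steiner partitions with $1+|\{S:7w_S>t\}|$ parts. Their total value is $\sum_S7w_S=\frac7{12}H$.

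It remains to bound the load on an edge $e$. Fix $t$ and $\sigma$, and suppose that the partition cuts $e$. Then either $h(v)=t$ at some point $v$ of $e$, or $h<t$ on all of $e$. In the second case, some point $v$ of $e$ satisfies
$$D_A(v)-D_B(v)=\sigma(7w_S-t)\tag{3}$$
at a node $S$ of its descent with $7w_S>t$. Otherwise the descent would be locally constant, and hence constant, along $e$. Such a node is close, so $v\in Z_S$ by Lemma 5.4. Moreover, $\sigma$ is the sign of $D_A(v)-D_B(v)$, and (3) determines $t$ from $v$.

Parametrize $e$ by length. For a Lipschitz function $g$, the image of a measurable set has measure at most the integral of $|g'|$ over that set. Each sign has weight $1/2$, so the load on $e$ is at most
$$\int_e|h'|+\sum_S\frac12\int_{e\cap Z_S}|D_A'-D_B'| ,$$
where $A$ and $B$ are the children of $S$. The zones are disjoint, and on $Z_S$ we have $h'=(D_A'+D_B')/2$ almost everywhere. By (2), the combined integrand is at most 1 on every zone. Outside the zones it is $|h'|\le1$. So the load is at most $c(e)$. □

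## 6 A $\frac{38}{21}$ Bound on the Integrality Gap

**Theorem 6.1** *On every instance, $OPT\le\frac{38}{21}SP$. If $OPT=MST$, then $OPT\le\frac{12}7SP$.*

We obtain both a hierarchy and a tree from one LP. In this section $\pi$ denotes a partition of $R$, and $K$ ranges over pairs and triples of terminals. Let $r_\pi(K)$ be the number of parts of $\pi$ that meet $K$, minus one. Define
$$H=\min\Big\{\sum_Kc(K)x_K:\ \sum_Kr_\pi(K)\,x_K\ge|\pi|-1\ \ \forall\pi;\ \ x\ge0\Big\}.\tag{4}$$
This is the relaxation of [KPT11, CKP13], restricted to components with at most three terminals.

Write $\wedge$ for the coarsest common refinement of two partitions, and $\vee$ for their finest common coarsening. Then
$$|\pi|+|\pi'|\le|\pi\wedge\pi'|+|\pi\vee\pi'|,\qquad r_\pi(K)+r_{\pi'}(K)\ge r_{\pi\wedge\pi'}(K)+r_{\pi\vee\pi'}(K).\tag{5}$$
The first inequality is the submodularity of graphic rank. The second holds because the first is an equality on a ground set of at most three elements, and because $\pi\vee\pi'$ restricted to $K$ is at least as coarse as the join of the restrictions.

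**Lemma 6.2** *There is an admissible hierarchy of value $H$.*

**Proof:** The dual of (4) maximizes $\sum_\pi(|\pi|-1)y_\pi$ subject to $\sum_\pi r_\pi(K)y_\pi\le c(K)$ and $y\ge0$. The one-part partition can be ignored. Choose an optimal $y$ that maximizes $\sum_\pi(|\pi|-1)^2y_\pi$.

Suppose that two incomparable partitions have positive weight. Move a little weight from both to their meet and their join. By (5), the solution stays feasible and its objective does not decrease, so it stays optimal. The sum of squares increases, which is a contradiction. Hence the support of $y$ is a chain.

Extend this chain to $\pi_0,\dots,\pi_{k-1}$, starting from the singletons and merging two parts at each step. Give the node created by the $j$th merge the level $y_{\pi_0}+\dots+y_{\pi_{j-1}}$. Then $\ell(K)=\sum_\pi r_\pi(K)y_\pi\le c(K)$, and the value of the hierarchy is $H$. □

Given a chain $\pi_0,\pi_1,\dots$ of successively coarser partitions, let
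$$e_j(K)=r_{\pi_{j-1}}(K)-r_{\pi_j}(K).$$
We say that $K$ *hits step $j$* if $e_j(K)>0$.

**Lemma 6.3** *There are a chain $\pi_0,\dots,\pi_{k-1}$ from the singletons to $\{R\}$, merging two parts at each step, and a multiset $\mathcal K$ of pairs and triples of total cost $2H$, such that every step is hit by exactly two members of $\mathcal K$.*

**Proof:** Among the optimal solutions of (4), take a vertex $x$ that minimizes $\sum_K(|K|-1)x_K$. Call $\pi$ *tight* if its constraint holds with equality. By (5), the tight partitions are closed under $\wedge$ and $\vee$. Moreover, for tight $\pi$ and $\pi'$, the second inequality of (5) is an equality for every $K$ in the support of $x$. Take a maximal chain $\pi_0,\dots,\pi_m=\{R\}$ of tight partitions. Then $\pi_0$ refines every tight partition.

*The chain starts at the singletons.* Suppose that a set $K$ in the support has two terminals $a,b$ in one part of $\pi_0$. Move a little weight from $K$ to $K\setminus\{a\}$, or discard it if $K$ is a pair. This preserves feasibility and optimality, and contradicts the choice of $x$. So $r_{\pi_0}(K)=|K|-1$ on the support. It follows that $|\pi_0|-1=\sum_K(|K|-1)x_K\ge k-1$.

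*The vectors $(e_j(K))_j$, for $K$ in the support, are linearly independent.* Let $\Delta$ be a linear dependence, and put $g(\pi)=\sum_K\Delta_Kr_\pi(K)$. Then $g$ vanishes on the chain, and
$$g(\pi)+g(\pi')=g(\pi\wedge\pi')+g(\pi\vee\pi')$$
for tight $\pi$ and $\pi'$. Fix a tight $\pi$, and apply this identity to $\pi\wedge\pi_j$ and $\pi_{j-1}$. Their join is tight and lies between $\pi_{j-1}$ and $\pi_j$, so it is one of these two. Hence $g(\pi\wedge\pi_j)=g(\pi\wedge\pi_{j-1})$ for all $j$, and so $g(\pi)=g(\pi_0)=0$. Thus $x\pm\varepsilon\Delta$ are both feasible for small $\varepsilon$, which forces $\Delta=0$.

*Counting.* Put $b_j=|\pi_{j-1}|-|\pi_j|$. Tightness gives
$$\sum_Ke_j(K)x_K=b_j .$$
Suppose that $x_K\ge1$ and that $K$ hits step $j$. In $\pi_{j-1}$, merge two parts that meet $K$ and lie in one part of $\pi_j$. The right side of the constraint drops by 1, and the left side drops by at least $x_K$. So $x_K=1$ and the new partition is tight. By maximality it equals $\pi_j$. Thus $b_j=1$, and no other set in the support hits step $j$.

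The remaining steps are hit only by sets with $0<x_K<1$, and these sets hit no other steps. For each such step, the sum of $e_j(K)$ over the support exceeds $b_j$, so it is at least 2. For each such set, $\sum_je_j(K)\le2$. By linear independence, there are no more sets than steps. So all these bounds are equalities, and $b_j=1$.

Each remaining step is therefore hit by exactly two triples, and each of these triples hits exactly two steps. They form disjoint cycles, which are odd by linear independence. On an odd cycle, the equations force $x_K=1/2$. Let $\mathcal K$ contain $2x_K$ copies of each $K$. □

**Lemma 6.4** $3\,OPT\le2H+MST$.

**Proof:** Each member of $\mathcal K$ hits at most two steps, so it shares a step with at most two other members. Colour $\mathcal K$ greedily with three colours so that the two members hitting each step get different colours. Let $\mathcal K_1,\mathcal K_2,\mathcal K_3$ be the colour classes.

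For a partition $\rho$ of $R$, let $\rho\vee\mathcal K_i$ be the finest coarsening of $\rho$ in which each member of $\mathcal K_i$ lies within one part. We claim that
$$\sum_{i=1}^3\big(|\rho\vee\mathcal K_i|-1\big)\le|\rho|-1 .\tag{6}$$
Call step $j$ *essential* if $\rho\vee\pi_j\ne\rho\vee\pi_{j-1}$. There are exactly $|\rho|-1$ essential steps.

Fix a colour $i$. For each essential step $j$ hit by a member of $\mathcal K_i$, choose two terminals of that member which are first joined in $\pi_j$. These two terminals are separated in $\rho\vee\pi_{j-1}$, whereas every pair chosen at an earlier step lies within a part of $\pi_{j-1}$. So if we add the chosen pairs to $\rho$ in order, each one reduces the number of parts by one. Every essential step is hit by two colours. Hence the left side of (6) is at most $3(|\rho|-1)-2(|\rho|-1)$, which proves the claim.

Let $\rho_s$ be the partition of $R$ obtained by joining terminals at distance at most $s$. By Kruskal's algorithm, $MST=\int_0^\infty(|\rho_s|-1)\,ds$. In the same way, once the members of $\mathcal K_i$ have been bought, connecting all the terminals costs at most $\int_0^\infty(|\rho_s\vee\mathcal K_i|-1)\,ds$ more. By (6), the three resulting solutions together cost at most $2H+MST$. □

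**Proof of Theorem 6.1:** Theorem 5.1 and Lemma 6.2 give $H\le\frac{12}7SP$. By Lemma 6.4 and (1),
$$OPT\le\frac13\Big(\frac{24}7+2\Big)SP=\frac{38}{21}SP .$$
If $OPT=MST$, then Lemma 6.4 gives $OPT\le H\le\frac{12}7SP$. □

Since $SP\le BCR$, both bounds also hold for the bidirected cut relaxation. The usual duality between packing and covering [JMS03] gives a fractional Steiner analogue of the Nash-Williams–Tutte theorem.

**Corollary 6.5** *A graph with capacities $x$ has a fractional packing of Steiner trees of value at least $\frac{21}{38}\eta(x)$.*

**Proof:** Assume $\eta(x)>0$. By LP duality, the maximum packing equals the minimum of $c\cdot x$ over costs $c\ge0$ with $OPT\ge1$. For such costs, $x/\eta(x)$ is feasible for (SP). So $c\cdot x\ge\eta(x)\,SP\ge\frac{21}{38}\eta(x)$. □

## References

[AC04] A. Agarwal and M. Charikar. On the advantage of network coding for improving network throughput. *IEEE Information Theory Workshop*, 2004.

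[AMM17] H. Angelidakis, Y. Makarychev, and P. Manurangsi. An improved integrality gap for the Călinescu–Karloff–Rabani relaxation for multiway cut. *IPCO*, 2017. Numbering as in arXiv:1611.05530.

[BGT24] J. Byrka, F. Grandoni, and V. Traub. The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2. *FOCS*, 2024.

[BR94] P. Berman and V. Ramaiyer. Improved approximations for the Steiner tree problem. *J. Algorithms*, 17, 1994.

[CDV11] D. Chakrabarty, N. R. Devanur, and V. V. Vazirani. New geometry-inspired relaxations and algorithms for the metric Steiner tree problem. *Math. Programming*, 130, 2011.

[CKP13] D. Chakrabarty, J. Könemann, and D. Pritchard. Hypergraphic LP relaxations for Steiner trees. *SIAM J. Discrete Math.*, 27, 2013.

[CKR00] G. Călinescu, H. Karloff, and Y. Rabani. An improved approximation algorithm for multiway cut. *J. Comput. Syst. Sci.*, 60, 2000.

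[CR94] S. Chopra and M. R. Rao. The Steiner tree problem I: Formulations, compositions and extension of facets. *Math. Programming*, 64, 1994.

[GB93] M. X. Goemans and D. J. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. *Math. Programming*, 60, 1993.

[GMS92] M. Grötschel, C. L. Monma, and M. Stoer. Computational results with a cutting plane algorithm for designing communication networks with low-connectivity constraints. *Operations Research*, 40, 1992.

[Goe94] M. X. Goemans. The Steiner tree polytope and related polyhedra. *Math. Programming*, 63, 1994.

[GP13] D. Gijswijt and G. Pap. An algorithm for weighted fractional matroid matching. *J. Combin. Theory Ser. B*, 103, 2013.

[JMS03] K. Jain, M. Mahdian, and M. R. Salavatipour. Packing Steiner trees. *SODA*, 2003.

[KKS+04] D. Karger, P. Klein, C. Stein, M. Thorup, and N. Young. Rounding algorithms for a geometric embedding of minimum multiway cut. *Math. Oper. Res.*, 29, 2004.

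[KPT11] J. Könemann, D. Pritchard, and K. Tan. A partition-based relaxation for Steiner trees. *Math. Programming*, 127, 2011.

[KT02] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 49, 2002.

[LLL09] Z. Li, B. Li, and L. C. Lau. A constant bound on throughput improvement of multicast network coding in undirected networks. *IEEE Trans. Inform. Theory*, 55, 2009.

[PT26] P. Paschmanns and V. Traub. The bidirected cut relaxation for Steiner tree: better integrality gap bounds and the limits of moat growing. arXiv:2602.19879, 2026.

[Van92] J. H. Vande Vate. Fractional matroid matchings. *J. Combin. Theory Ser. B*, 55, 1992.

[Vic20] R. Vicari. Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation. arXiv:2002.07912, 2020.

[Zel93] A. Zelikovsky. An 11/6-approximation algorithm for the network Steiner problem. *Algorithmica*, 9, 1993.

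## A A 6/5 Gap between the Two Relaxations

**Theorem A.1** *For every $\varepsilon>0$ there is an instance with $BCR\ge(\frac65-\varepsilon)SP>0$. In particular, the constant in Theorem 4.1 cannot be replaced by one smaller than $6/5$.*

Consider the points of the unit triangle whose coordinates are multiples of $1/n$. Join two of them if they are at distance $1/n$. A *non-opposite cut* labels the points with $1,2,3,4$ so that, for $i\le3$, the corner $e_i$ has label $i$ and no point of the opposite side has label $i$. For $n$ divisible by 3, [AMM17] gives edge weights $\omega\ge0$ with the following properties.

1. $L:=\frac1n\sum_e\omega(e)\le\frac56+O(1/n)$.
2. Every non-opposite cut has weight at least 1.
3. Every cut that separates all three corners from one another has weight at least $2/3$.

The first two properties are Lemma 3 of [AMM17], and the third is contained in its proof. Indeed, by their Observation 4, taken from [KKS+04], a cheapest three-way cut is either a ball cut or two disjoint dual paths between outer faces. That proof shows that a ball cut weighs at least 1, and that each such path weighs at least $1/3$.

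By averaging, we may assume that $\omega$ is invariant under permutations of the coordinates. Then a cut that isolates one corner weighs at least $1/3$, because together with a mirror image it separates all three corners.

**Proof of Theorem A.1:** Place this grid on every triangular face of the unit simplex in $\mathbb R^k$, identifying common points. Give every edge the cost $1/n$, and make the corners the terminals. The identity embedding shows that $BCR\ge k-1$.

Let $T$ be a uniformly random triple of corners, and let $\omega_T$ be the copy of $\omega$ on its face. Put $x=k\,\mathbb E[\omega_T]$, so that $c\cdot x=kL$. We show that $x$ is nearly feasible for (SP). The work lies in handling partitions that group terminals together.

Fix a Steiner partition $P$, and let $q=|P|-1$. Let $P_0$ be a part with the most terminals, and let $N$ be the number of terminals outside $P_0$. Write $C(T)$ for the $\omega_T$-weight cut by $P$, so that $x(\delta(P))=k\,\mathbb E[C(T)]$.

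If $T$ is not contained in one part, then one of its corners is alone in its part, so $C(T)\ge1/3$. Every part other than $P_0$ has at most $k/2$ terminals, so this event has probability at least $N/(2k)$. Hence
$$x(\delta(P))\ge N/6 .\tag{7}$$

Next, choose one representative terminal in each part other than $P_0$. Let $g(T)$ count the representatives in $T$ that share their part with no other member of $T$. A representative lies in $T$ with probability $3/k$. Given this, if its part has $s$ terminals, it fails to be counted with probability at most $2(s-1)/(k-1)$. Therefore
$$\mathbb E[g(T)]\ge\frac3k\Big(q-\frac{2N}{k-1}\Big).$$

Call $T$ *bad* if it consists of three representatives, and some side of its face has a point in the part of the opposite corner. The properties of $\omega$ give $C(T)\ge g(T)/3$ when $T$ is not bad. Here, if $g(T)=3$, we give the label 4 to all other parts and apply property 2. When $T$ is bad, $C(T)\ge2/3=g(T)/3-1/3$.

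Two random corners are both representatives with probability at most $q/k$. The interior points of the side between them lie in fewer than $n$ parts. So the third corner represents one of these parts with probability at most $n/(k-2)$. Summing over the three sides,
$$\Pr[T\text{ is bad}]\le\frac{3q}{k}\cdot\frac n{k-2}.$$
It follows that
$$x(\delta(P))\ge q-\frac{2N}{k-1}-\frac{qn}{k-2}.$$
Using (7) to eliminate $N$, we get
$$\Big(1+\frac{12}{k-1}\Big)\,x(\delta(P))\ge\Big(1-\frac n{k-2}\Big)\,q .$$
So, for fixed $n$ and $k\to\infty$, a multiple $(1+o(1))x$ is feasible for (SP). Hence $SP\le(1+o(1))kL$, while $BCR\ge k-1$. Taking $n$ large and then $k$ large proves the theorem. □
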